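# Distributed Greedy Maximization of Gaussian Mutual Information without Supermodularity of Conditioning

Claude

*Autonomous unpublished manuscript*

*Abstract*— **A team of sensing agents can shorten sequential greedy planning by letting many agents decide at once. Corah and Michael showed that a number of steps proportional to α, the ratio of total pairwise redundancy to the optimal value, nearly retains the sequential guarantee of one half. Their analysis requires that conditioning never increase redundancy, which fails for mutual information. We ask what pairwise redundancy still guarantees for linear Gaussian sensors. If no action has signal-to-noise ratio above σ, we show that a random partition into $O(1+\alpha(1+\sigma)^2)$ steps obtains half of the optimum in expectation, for every Gaussian prior and any numbers of agents and actions. More precisely, up to constant factors the worst-case number of steps is $1+\alpha(1+\sigma)^2\exp(-\Theta(\sqrt{\ln(1+\sigma)/\alpha}))$. The lower bound covers every planner in which each agent makes one greedy choice along a directed acyclic graph. Thus, as σ grows, one step suffices when α is a small multiple of $1/\ln\sigma$, while these planners need $\sigma^{2-o(1)}$ steps for any fixed α. For non-Gaussian priors, no bound in terms of α and σ holds for these planners.**

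## I. Introduction

Mutual information under a Gaussian model is a standard objective for mapping a field, tracking targets, and localizing a team of robots [1]. It is submodular when measurement noises are independent [2]. Agents that choose greedily, one after another, therefore obtain at least half of the optimal value [3]. The time needed to do so grows with the size of the team.

For general submodular objectives, greedy planners cannot avoid this cost. Their worst-case performance falls in proportion to the number of agents that decide simultaneously [4–6]. Parallel algorithms that repeatedly evaluate the actions of all agents do better, although their bounds on the number of rounds still grow with the number of actions [7, 8].

Corah and Michael [9] removed the dependence on problem size by measuring redundancy between pairs of agents. If the total redundancy is at most α times the optimum, then a random partition into $\lceil\alpha/\epsilon\rceil$ steps has ratio $(1-\epsilon)/2$. Their proof assumes *supermodularity of conditioning*, which says that other observations can only decrease the redundancy of a pair. They point out that mutual information can violate this assumption. Later extensions rely on independence of map cells [10] or of targets [11]. We know of no comparable guarantee for an arbitrary correlated Gaussian prior.

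This work asks how many steps the *same* pairwise weights call for once that assumption is dropped. For Gaussian sensors, one further parameter settles the question: the signal-to-noise ratio σ. Conditioning can create redundancy between any particular pair. However, eigenvalue interlacing limits the sum over all pairs, and a random partition is sensitive only to that sum. This leads to a bound of order $1+\alpha(1+\sigma)^2$ on the number of steps. A second argument saves a factor $\exp(\Omega(\sqrt{\ln(1+\sigma)/\alpha}))$ (Theorem 6). We then show that, up to a constant factor and a constant in the exponent, no greedy planner on a directed acyclic graph does better (Theorem 7).

Three ingredients have direct precedents. Lemma 1 adapts the random-order analysis of Buchbinder, Feldman, Filmus, and Garg [12] to simultaneous decisions. Lemma 3 starts from a standard second-order estimate for the log-determinant; Wen, Liang, and Lu [13] use a related pairwise estimate for batches of Gaussian variables in parallel sampling. Our lower bound uses the device of one tempting shared action per step, as in [4, 6]. Its new feature is that the redundancy of those actions is hidden until other measurements have been selected.

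## II. Background Discussion

### A. Set functions

We write $f(A,B)=f(A\cup B)$ and $f(A|B)=f(A,B)-f(B)$. All objectives are normalized, non-decreasing, and submodular. If a random subset $T'$ contains each element of $T$ with probability $q$, then the chain rule and submodularity give

$$\mathbb E[f(T'|U)]\ge q\,f(T|U). \tag{1}$$

The *redundancy* of $x$ and $y$ given $B$ is $f(x|B)-f(x|B,y)$. Supermodularity of conditioning requires it to be non-increasing in $B$.

### B. Gaussian mutual information

Each action $x$ in a finite set Ω produces a vector observation $Y_x=S_x+Z_x$. The signals $S_x$ are jointly Gaussian, with arbitrary covariance and arbitrary finite dimensions. The noises $Z_x$ are standard normal and are independent of each other and of the signals. Every linear Gaussian model with independent nonsingular noises takes this form after whitening.

Let $K_X$ be the covariance of the signals of $X\subseteq\Omega$, and let $\Sigma_X=I+K_X$. The mutual information between the signals and $Y_X$ is

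$$f(X)=\tfrac12\ln\det\Sigma_X. \tag{2}$$

The *signal-to-noise ratio* (SNR) is at most $\sigma>0$ if $K_x\preceq\sigma I$ for each single action $x$. Throughout, $L=\ln(1+\sigma)$.

For disjoint $X$ and $B$, let $\Sigma_{X|B}$ be the covariance of $Y_X$ given $Y_B$. Then $\Sigma_{X|B}\succeq I$ and $f(X|B)=\frac12\ln\det\Sigma_{X|B}$. Let $\Delta_X$ be the block diagonal matrix with blocks $\Sigma_x$, and define

$$R_X=\Delta_X^{-1/2}\Sigma_X\Delta_X^{-1/2},\qquad R_{X|B}=\Delta_X^{-1/2}\Sigma_{X|B}\Delta_X^{-1/2}.$$

Both matrices are normalized by the *prior* covariances. Their blocks are written $R_{xy}$ and $R_{xy|B}$ and do not depend on the other members of $X$. The Frobenius norm is written $\|\cdot\|_F$.

Objective (2) can violate supermodularity of conditioning at every SNR. Two independent signals have zero redundancy, but they have positive redundancy once their sum has been observed.

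## III. Problem Statement

The action sets $\mathcal X_1,\dots,\mathcal X_n$ of $n$ agents partition Ω. A set is *feasible* if it contains at most one action per agent. Let $X^\star$ maximize $f$ over feasible sets, and let $f^\star=f(X^\star)$. Following [9], define

$$w_{ij}=\max_{x\in\mathcal X_i,\;y\in\mathcal X_j}\big(f(x)-f(x|y)\big),\qquad W=\sum_{i<j}w_{ij}.$$

The problem is *α-redundant* if $W\le\alpha f^\star$. An *$(\alpha,\sigma)$-problem* is an α-redundant problem with objective (2) and SNR at most σ.

A *greedy planner* is specified by a directed acyclic graph on the agents [4]. Agent $i$ receives the decisions of its in-neighbors $\mathcal N_i$ and selects

$$x_i^d\in\arg\max_{x\in\mathcal X_i}f(x|X^d_{\mathcal N_i}), \tag{3}$$

with ties broken by a fixed order. The *depth* of an agent is the largest number of agents on a path that ends at it. The number of sequential steps is the largest depth.

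In the *random partition planner* of [9], every agent independently draws a step uniformly from $\{1,\dots,n_d\}$. Its in-neighbors are all agents with earlier steps.

We seek the number of steps needed to guarantee a fixed fraction of $f^\star$ on all $(\alpha,\sigma)$-problems.

## IV. Greedy Planning on Random Partitions

We first bound the gain that the agents anticipate. Let $A_t$ be the set of actions chosen in steps $1,\dots,t$ of the random partition planner. Let $G_t$ be the sum of the maxima in (3) over the agents in those steps. The following lemma does not use the Gaussian model.

**Lemma 1 (Anticipated gains):** For $1\le m\le n_d$,

$$\mathbb E[f(A_m)+G_m]\ge\frac m{n_d}f^\star. \tag{4}$$

If $m$ is divisible by four, then also

$$\mathbb E[G_m]\ge\frac{65}{128}\cdot\frac m{n_d}f^\star. \tag{5}$$

*Proof:* Condition on the set of agents that plan in the first $m$ steps. They run an $m$-step random partition planner on their own subproblem, whose expected optimum is at least $(m/n_d)f^\star$ by (1). It therefore suffices to treat $m=n_d$ and, after scaling, $f^\star=1$.

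For $s\le t$, submodularity and (3) give

$$f(A_t|A_s)\le G_t-G_s,\qquad f(T|U)\le G_t-G_s, \tag{6}$$

whenever $U\supseteq A_t$ and $T$ is a feasible set for the agents in steps $s+1,\dots,t$. Let $T_{>t}$ be the part of a feasible set $T$ that belongs to agents planning after step $t$, and let $T_{\le t}$ be the rest. Applying (6) to $X^\star_{\le t}$ yields

$$f(A_t,X^\star_{>t})\ge1-G_t. \tag{7}$$

The case $t=m$ proves (4).

Write $g_t=\mathbb E[G_t]$. By (6) and (7), $f(X^\star_{>t}|A_t)\ge1-2G_t$. Given the first $t$ steps, each remaining agent plans next with probability $1/(m-t)$. Hence

$$g_{t+1}-g_t\ge\frac{1-2g_t}{m-t}.$$

By induction, $1-2g_t\le(1-t/m)^2$ for $t<m$. With $u=m/2$ and $v=3m/4$, we obtain $g_u\ge3/8$ and $g_v\ge15/32$.

Next, (6) gives

$$f(X^\star_{>u}|A_u)\le f(A_m|A_u)+f(X^\star_{>u}|A_m)\le2(G_m-G_u),$$

so $f(A_u,X^\star_{\le u})\ge1-2(G_m-G_u)$. The set of agents in the first half of the steps has the same distribution as the set in the second half. Let $T$ maximize $f(T,X^\star_{>u})$ among feasible sets for the second half. It follows that

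$$\mathbb E[f(T,X^\star_{>u})]\ge1-2(g_m-g_u).$$

Put $U=A_u\cup X^\star_{>u}$. Given the first $u$ steps, $T$ and $U$ are fixed, and $T_{>v}$ contains each element of $T$ with probability $1/2$. By (1) and (7),

$$\mathbb E[f(U,T_{>v})]\ge\tfrac12\big(1-2g_m+2g_u\big)+\tfrac12(1-g_u).$$

On the other hand, (6) gives

$$f(U,T_{>v})\le f(A_m)+f(X^\star_{>u}|A_m)+f(T_{>v}|A_m)\le3G_m-G_u-G_v.$$

Together these imply $4g_m\ge1+\frac32g_u+g_v\ge65/32$. ■

It remains to bound $G_m-f(A_m)$, the anticipated gain that is lost because agents in one step ignore each other.

## V. Analysis using Inter-Agent Redundancy

### A. Total redundancy under conditioning

The next lemma replaces supermodularity of conditioning. It controls a sum over pairs, rather than each pair separately.

**Lemma 2 (Total redundancy bound):** Let $X$ and $B$ be disjoint sets whose union is feasible. For objective (2),

$$\|R_{X|B}-I\|_F^2\le\|R_{X\cup B}-I\|_F^2\le4W. \tag{8}$$

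*Proof:* For distinct actions,

$$f(x)-f(x|y)=-\tfrac12\ln\det(I-R_{xy}R_{yx})\ge\tfrac12\|R_{xy}\|_F^2.$$

The diagonal blocks of $R_{X\cup B}$ are identities, and each pair contributes two off-diagonal blocks. This proves the second inequality.

The matrix $R_{X|B}$ is a Schur complement in $R_{X\cup B}$, so its inverse is a principal submatrix of $R_{X\cup B}^{-1}$. Apply Cauchy's interlacing theorem [14] to these inverses. The $j$th largest eigenvalue of $R_{X|B}$ is then at most the $j$th largest eigenvalue of $R_{X\cup B}$. Likewise, its $j$th smallest eigenvalue is at least the $j$th smallest eigenvalue of $R_{X\cup B}$.

Match the eigenvalues above one from the top, and those below one from the bottom. Each eigenvalue of $R_{X|B}$ other than one receives a distinct partner that is at least as far from one. Summing squared distances proves the first inequality. ■

### B. Loss in one planning step

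Returning from prior units to units of noise can magnify a block of $R_{X|B}$ by $1+\sigma$. We can limit the magnification to $h\in[1,1+\sigma]$ by paying separately for directions whose variance exceeds $h$.

Let $N_x$ be obtained from $\Sigma_x$ by replacing each eigenvalue μ with $\max\{1,\mu/h\}$. Define

$$e_h(x)=\tfrac12\ln\det N_x,\qquad E_h=\max_{X\text{ feasible}}\sum_{x\in X}e_h(x).$$

In particular, $E_{1+\sigma}=0$. The parameter $h$ is used only in the analysis.

**Lemma 3 (Loss from simultaneous decisions):** For objective (2) and disjoint sets $D$ and $B$,

$$\sum_{x\in D}f(x|B)-f(D|B)\le\sum_{x\in D}e_h(x)+\frac{h^2}4\sum_{x,y\in D,\;x\ne y}\|R_{xy|B}\|_F^2, \tag{9}$$

where the last sum is over ordered pairs.

*Proof:* Let $P=\Sigma_{D|B}-I\succeq0$. Let $N$ be block diagonal with blocks $N_x$, and put $Q=N^{-1/2}PN^{-1/2}$. Since $N\succeq I$,

$$\ln\det(I+P_{xx})\le\ln\det(N_x+P_{xx})=2e_h(x)+\ln\det(I+Q_{xx}),$$

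$$\ln\det(I+P)\ge\ln\det(I+P^{1/2}N^{-1}P^{1/2})=\ln\det(I+Q).$$

Write $Q=Q_0+Q_1$, where $Q_0$ is the block diagonal part. Set $M_t=I+Q_0+tQ_1$ and $\phi(t)=\ln\det M_t$. The left side of (9) is at most

$$\sum_{x\in D}e_h(x)+\tfrac12\big(\phi(0)-\phi(1)\big).$$

We have $\phi'(0)=\operatorname{tr}((I+Q_0)^{-1}Q_1)=0$. Also $M_t\succeq I$ on $[0,1]$, so

$$-\phi''(t)=\|M_t^{-1/2}Q_1M_t^{-1/2}\|_F^2\le\|Q_1\|_F^2.$$

Thus $\phi(0)-\phi(1)\le\frac12\|Q_1\|_F^2$. Finally, for $x\ne y$,

$$Q_{xy}=N_x^{-1/2}\Sigma_x^{1/2}\,R_{xy|B}\,\Sigma_y^{1/2}N_y^{-1/2}.$$

The factors on either side of $R_{xy|B}$ have operator norm at most $\sqrt h$. Hence $\|Q_{xy}\|_F\le h\|R_{xy|B}\|_F$, which proves (9). ■

## VI. Randomized Distributed Planners

### A. A bound that is quadratic in the SNR

**Theorem 4 (Expected loss for random partitions):** For objective (2) with SNR at most σ, any $h\in[1,1+\sigma]$, and $1\le m\le n_d$,

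$$\mathbb E[G_m-f(A_m)]\le\frac{h^2W}{n_d-m+1/2}+E_h. \tag{10}$$

*Proof:* Condition on the first $t-1$ steps, and let $B=A_{t-1}$. For each remaining agent, consider the action that it would select in step $t$. These actions form a fixed set $X$, and $X\cup B$ is feasible.

The set $D$ actually chosen in step $t$ contains each element of $X$ independently with probability $q_t=1/(n_d-t+1)$. By Lemma 2, the last term of (9) has conditional expectation at most $q_t^2h^2W$.

Sum (9) over $t\le m$. The left sides sum to $G_m-f(A_m)$, and the terms $e_h(x)$ sum to at most $E_h$. With $k=n_d-m$,

$$\sum_{t\le m}q_t^2\le\sum_{j>k}\frac1{j^2-1/4}=\frac1{k+1/2}.$$

This proves (10). ■

**Corollary 4.1 (Explicit suboptimality):** On every $(\alpha,\sigma)$-problem, the random partition planner satisfies

$$\mathbb E[f(X^d)]\ge\left(\frac12-(1+\sigma)\sqrt{\frac\alpha{n_d}}\right)f^\star. \tag{11}$$

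*Proof:* Let $z=(1+\sigma)\sqrt{\alpha n_d}$. We may assume $z<n_d$, since the bound is otherwise negative. Take $h=1+\sigma$, $k=\lfloor z\rfloor$, and $m=n_d-k$. By (4) and (10),

$$2\,\mathbb E[f(X^d)]\ge\left(1-\frac1{n_d}\Big(k+\frac{z^2}{k+1/2}\Big)\right)f^\star.$$

The inner expression equals $2z-\frac12+(k+\frac12-z)^2/(k+\frac12)$, which is at most $2z$. ■

### B. Counting accurate measurements

The quadratic dependence can be improved because a feasible plan cannot measure many directions of very high SNR. If those directions are nearly independent, the plan has a large value. Otherwise, it has a large redundancy.

**Lemma 5 (Cost of limiting magnification):** Suppose $L\ge3$ and $0\le\ell\le L/4$, and let $h=e^{L-\ell}$. On every $(\alpha,\sigma)$-problem,

$$E_h\le\ell\left(\frac8L+4\sqrt{\frac\alpha L}\right)f^\star. \tag{12}$$

*Proof:* Fix a feasible set $X$, and rotate each observation so that $\Sigma_x$ is diagonal. Let $H$ be the set of scalar coordinates whose variance exceeds $h$, and let $\nu=|H|$. Then $\sum_{x\in X}e_h(x)\le\nu\ell/2$.

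Let $R_H$, $\Sigma_H$, and $\Delta_H$ be the corresponding principal submatrices. The eigenvalues of $R_H$ sum to ν. By (8), their squares sum to at most $\nu+4W$. Suppose that exactly $b$ of them are at least $1/2$. Those eigenvalues sum to at least $\nu/2$, so Cauchy–Schwarz gives $\nu^2/4\le b(\nu+4W)$. Therefore

$$\nu\le4b+4\sqrt{bW}.$$

The matrix $\Sigma_H$ has the same eigenvalues as $R_H^{1/2}\Delta_HR_H^{1/2}\succeq hR_H$. At least $b$ of them are thus at least $h/2$, and all of them are at least one. Discarding observations cannot increase mutual information, so

$$2f^\star\ge\ln\det\Sigma_H\ge b\ln(h/2)\ge bL/2.$$

Substituting $b\le4f^\star/L$ and $W\le\alpha f^\star$ proves (12). ■

### C. Recovering the sequential guarantee

**Theorem 6 (Sufficient number of steps):** There are absolute constants $c,C>0$ with the following property. For all $\alpha,\sigma>0$, there is a number of steps

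$$n_d\le1+C\alpha(1+\sigma)^2e^{-c\sqrt{L/\alpha}} \tag{13}$$

for which the random partition planner obtains $\mathbb E[f(X^d)]\ge f^\star/2$ on every $(\alpha,\sigma)$-problem. If $\alpha\le1/(2+4L)$, then $n_d=1$ suffices.

*Proof:* We begin with the last claim. For feasible $X$, the eigenvalues $\lambda_j$ of $R_X$ average to one. They are at least $e^{-L}$ because $R_X\succeq\Delta_X^{-1}$. For $\lambda\ge e^{-L}$,

$$\lambda-1-\ln\lambda\le(\tfrac12+L)(\lambda-1)^2.$$

For $\lambda\ge1$ this follows from Taylor's theorem. For $\lambda=1-z<1$, it follows from $\sum_{j\ge2}z^j/j\le z^2(\frac12-\ln(1-z))$. Using (8),

$$\sum_{x\in X}f(x)-f(X)=\tfrac12\sum_j(\lambda_j-1-\ln\lambda_j)\le(1+2L)W.$$

When $n_d=1$, we have $\sum_if(x_i^d)\ge f^\star$. Hence $f(X^d)\ge(1-(1+2L)\alpha)f^\star$, which proves the claim.

Now suppose $\alpha>1/(2+4L)$. We choose $h$ in two cases.

- If $L<3$, take $h=1+\sigma$. Then $E_h=0$, $\alpha>1/14$, and $\sqrt{L/\alpha}<7$.
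- If $L\ge3$, then $\alpha>1/(5L)$. Take $\ell=10^{-4}\sqrt{L/\alpha}\le L/4$ and $h=e^{L-\ell}$. Lemma 5 gives $E_h\le(8\sqrt5+4)10^{-4}f^\star\le0.0022f^\star$.

Set $k=\lceil300\alpha h^2\rceil$, $n_d=257k$, and $m=256k$. By (5) and (10),

$$\mathbb E[f(X^d)]\ge\left(\frac{130}{257}-\frac1{300}-0.0022\right)f^\star\ge\frac{f^\star}2.$$

In both cases $\alpha h^2\ge1/14$, so $n_d=O(\alpha h^2)$. In both cases also $h^2\le2(1+\sigma)^2e^{-c\sqrt{L/\alpha}}$ for $c=2\cdot10^{-4}$. This proves (13). ■

## VII. A Lower Bound for Greedy Planners

The form of (13) is not an artifact of the analysis. In the construction below, a strong signal masks a weak signal that all agents share. The weights $w_{ij}$ compare the weak signal with the strong one, but its value depends on how it compares with the noise.

**Theorem 7 (Necessary number of steps):** For each $\rho\in(0,1/2]$, there are constants $c',C'>0$ with the following property. Let $\alpha,\sigma>0$, and let $r$ be an integer with

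$$1\le r\le c'\alpha(1+\sigma)^2e^{-C'\sqrt{L/\alpha}}. \tag{14}$$

Then there is an $(\alpha,\sigma)$-problem with scalar observations on which every greedy planner (3) with at most $r$ steps obtains $f(X^d)<\rho f^\star$.

*Proof:* For $z>0$, write $\bar z=z/(1+z)$, so that $\bar z\le\min\{1,\ln(1+z)\}$.

*Parameters.* Choose $M$ with $90/M^2+19/M<\rho/2$, and let $C'=8M$. Choose $c'<\min\{1/(16M^2),1/144\}$ so that $1/y+\sqrt{2/y}<\rho/2$ for all $y\ge1/(144c')$. Set

$$\ell=\max\left\{\bar\sigma/4,\;M\sqrt{\bar\sigma L/\alpha}\right\},\qquad s=e^\ell-1.$$

We claim that $\ell\le L/4$. Otherwise the second entry of the maximum exceeds $L/4$, which implies $\alpha<16M^2$ and $C'\sqrt{L/\alpha}>2L$. The right side of (14) would then be less than one. This proves the claim, and so $s\le(1+\sigma)^{1/4}-1\le\sigma/4$. Define

$$p=\lceil\sigma^2/s^2\rceil+3,\qquad n_0=\frac{\alpha\ell(1+\sigma)^2}{36s^2},\qquad n=\lfloor n_0\rfloor.$$

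Since $\ell\ge\bar s$ and $e^{-2\ell}\ge\frac12e^{-C'\sqrt{L/\alpha}}$,

$$n_0\bar s\ge\frac{\alpha(1+\sigma)^2e^{-2\ell}}{36}\ge\frac r{72c'}.$$

In particular $n\ge n_0/2$. Also $p\le\frac54\sigma^2/s^2$. Hence

$$y:=\frac{n\bar s}r\ge\frac1{144c'},\qquad\frac pn\le\frac{90\bar\sigma^2}{\alpha\ell}. \tag{15}$$

*Construction.* Let $\xi\in\mathbb R^p$, $z_1,\dots,z_r$, and $z'_1,\dots,z'_n$ be independent and standard normal. Fix $a=\sigma/2$ and numbers $2s\ge s_1>\dots>s_r>s$. Agent $i$ has a unit vector $u_i\in\mathbb R^p$, to be chosen below. It has one *private* action with signal $\sqrt s\,z'_i$, and $r$ *shared* actions with signals

$$\sqrt a\,\langle u_i,\xi\rangle+\sqrt{s_t}\,z_t,\qquad t=1,\dots,r.$$

The SNR is at most $a+2s\le\sigma$. Selecting every private action shows that $f^\star\ge n\ell/2$.

*Redundancy.* A private action is independent of all other actions. Fix agents $i\ne j$, and let $\gamma=|\langle u_i,u_j\rangle|$. Their shared observations have correlation of magnitude at most

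$$\tau=\frac{a\gamma+2s}{1+a+2s},\qquad\text{where}\quad1-\tau\ge\frac{(1+a)(1-\gamma)}{1+a+2s}.$$

Consequently,

$$w_{ij}\le-\tfrac12\ln(1-\tau^2)\le\frac{\tau^2}{2(1-\tau)}\le\frac{(a\gamma+2s)^2}{2(1+a)^2(1-\gamma)}\le\frac{2\sigma^2\gamma^2+32s^2}{(1+\sigma)^2(1-\gamma^2)}.$$

Draw the vectors $u_i$ independently and uniformly from the unit sphere. Then $\gamma^2/(1-\gamma^2)$ is distributed as a ratio of independent chi-squared variables with $1$ and $p-1$ degrees of freedom. Its mean is $1/(p-3)\le s^2/\sigma^2\le1/16$. Thus $\mathbb E[w_{ij}]\le36s^2/(1+\sigma)^2$. We can therefore fix vectors for which

$$W\le\frac{18n^2s^2}{(1+\sigma)^2}\le\frac{\alpha n\ell}2\le\alpha f^\star.$$

*Greedy decisions.* We show by induction that an agent of depth $t\le r$ selects a shared action with index at most $t$. Its in-neighbors have used only indices below $t$. The variables $z_t,\dots,z_r$ and $z'_i$ are therefore independent of ξ and of the in-neighbors' observations.

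For $t'\ge t$, the conditional signal variance of shared action $t'$ is thus $v+s_{t'}$, where $v\ge0$ does not depend on $t'$. The private action has variance $s$. Shared action $t$ is strictly better than the private action and all later shared actions, which completes the induction.

*Value.* The signal covariance of $X^d$ is a sum $K'+K''$ of positive semidefinite matrices. The first has rank at most $p$ and trace at most $n\sigma$. The second has rank at most $r$ and trace at most $2ns$. Using $\det(I+K'+K'')\le\det(I+K')\det(I+K'')$ and concavity,

$$2f(X^d)\le p\ln(1+n\sigma/p)+r\ln(1+2ns/r).$$

For $x,z>0$, we have $1+xz\le(1+z)(1+x\bar z)$, and hence $\ln(1+xz)\le\ln(1+z)+\sqrt{x\bar z}$. Dividing by $2f^\star\ge n\ell$ and applying (15) gives

$$\frac{f(X^d)}{f^\star}\le\frac{90\bar\sigma^2L}{\alpha\ell^2}+\sqrt{\frac{90\bar\sigma^3}{\alpha\ell^3}}+\frac1y+\sqrt{\frac2y}.$$

Since $\alpha\ell^2\ge M^2\bar\sigma L$ and $\ell\ge\bar\sigma/4$, the first two terms sum to at most $90/M^2+19/M$. The choices of $M$ and $c'$ now give a total below ρ. ■

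**Corollary 7.1 (Worst-case number of steps):** Fix $\rho\in(0,1/2]$. Let $n^\star$ be the least number of steps with which a greedy planner can guarantee expected value $\rho f^\star$ on every $(\alpha,\sigma)$-problem. Its graph may be random and may depend on the entire problem. By Theorems 6 and 7,

$$c'\alpha(1+\sigma)^2e^{-C'\sqrt{L/\alpha}}\;\le\;n^\star\;\le\;1+C\alpha(1+\sigma)^2e^{-c\sqrt{L/\alpha}}.$$

## VIII. Discussion

### A. Regimes of redundancy

Corollary 7.1 shows a rapid change near $\alpha=1/L$ when σ is large. One step suffices for $\alpha\le1/(2+4L)$. At $\alpha=C'^2/L$, the number of steps is already $\Omega(\sigma/\ln\sigma)$. For fixed α it is $\sigma^2e^{-\Theta(\sqrt{\ln\sigma})}$. For $\alpha\ge L$ it is $\Theta(1+\alpha(1+\sigma)^2)$.

The upper bounds apply to large spatial networks. For scalar observations, the redundancy of $x$ and $y$ is at most $K_{xy}^2/2$, because $\det\Sigma_{\{x,y\}}\ge1$. Suppose that every agent $i$ satisfies

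$$\sum_{j\ne i}\max_{x\in\mathcal X_i,\,y\in\mathcal X_j}K_{xy}^2\le\kappa,$$

and that $f^\star\ge\beta n$. Then $\alpha=\kappa/(4\beta)$ is valid. For fixed κ, β, and σ, the number of steps does not depend on the size of the team.

### B. The weight of ignored pairs is not enough

Under supermodularity of conditioning, $f^\star-2f(X^d)$ is at most the total weight of the pairs that the planner ignores [9, Theorem 2]. This suggests optimizing the partition to minimize that weight. For Gaussian objectives, no multiple of that weight gives a valid bound.

To see this, let σ be an integer, and take σ groups of σ agents. Let $\xi_1,\dots,\xi_\sigma,z_1,\dots,z_\sigma$ be independent and standard normal, and let $\hat\xi$ be the average of the $\xi_j$. Agent $j$ in group $t$ chooses between the signal $\sqrt\sigma(\xi_j-\hat\xi)+z_t$ and an independent private signal of variance $1/2$.

Within a group, the first signals have covariance $\sigma I$. Planning one group per step therefore ignores only pairs of weight zero. Every agent rejects its private action, because $z_t$ is still unobserved. As in Theorem 7,

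$$2f(X^d)\le\sigma\ln(1+\sigma^2)+\sigma\ln(1+\sigma),\qquad2f^\star\ge\sigma^2\ln(3/2).$$

The ratio tends to zero as σ grows.

### C. Non-Gaussian priors

Bounded SNR and Gaussian noise do not suffice without a Gaussian prior. Index $n=2^k-1$ agents by the nonzero vectors $i\in\mathbb F_2^k$, and let $b_1,\dots,b_r$ be independent and uniform in $\mathbb F_2^k$. Fix $\sigma\ge s_1>\dots>s_r>\sigma/2$. Agent $i$ has shared signals $\sqrt{s_t}(-1)^{\langle i,b_t\rangle}$ and an independent private signal that is uniform on $\pm\sqrt{\sigma/2}$.

Any two observations by different agents are independent, so $W=0$. The information in a noisy random sign increases strictly with its amplitude. By the induction in Theorem 7, a greedy planner with $r$ steps therefore selects only shared actions. It obtains at most the entropy $rk\ln2$ of the vectors $b_t$, whereas the private actions obtain $\Omega(n)$ for fixed σ. A constant ratio requires $\Omega(n/\log n)$ steps.

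## IX. Conclusion

Pairwise redundancy governs parallel greedy planning for Gaussian mutual information even without supermodularity of conditioning. The price is a nearly quadratic dependence on the SNR at any fixed redundancy. Random partitions attain the best possible number of steps among planners of the form (3), up to a constant factor and a constant in the exponent of Corollary 7.1.

Several questions remain. The constants in Theorem 6 are large, and the two constants in the exponent do not match. The upper bounds assume that each agent receives all earlier decisions, so they do not cover limited communication range. The lower bound does not address agents that choose non-greedily or revise their decisions, and such agents may need fewer steps.
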